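# How Many Tasks Can One Representation Make Fair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared linear representation can be made fair by requiring its features to have equal group means on every training task. Each task then removes a dimension, and nothing is left after $d$ tasks. We ask what happens if equal means are required only of the predictors that ordinary ridge regression learns from the representation. For Gaussian random tasks we find an additive law. A task whose regression vector makes an angle $\theta$ with its group mean differences uses up $1-\sin\theta$ dimensions, for any fixed number of sensitive attributes. With $o(d^2)$ tasks and a total below $(1-\epsilon)d$, an invertible, well conditioned representation makes all the predictors exactly fair. Above $(1+\epsilon)d$, only the zero representation does. The same threshold decides whether fairness on the training tasks forces fairness on new tasks. For weakly biased tasks we also compute the exact price in accuracy.

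## 1 Introduction

Representations are often trained once and then handed to users who fit their own predictors. Such a user may have no access to the sensitive attributes, and will typically run a standard method such as ridge regression. Whatever fairness the final predictors have must then come from the representation.

Oneto, Donini, Maurer and Pontil [1] proposed a simple way to provide it. They learn a linear map $x\mapsto A^\top x$ on $\mathbb R^d$ from $T$ tasks under the constraints $A^\top c_t=0$, where $c_t$ is the difference between the group means of the inputs in task $t$. They stress that this constrains the representation itself, rather than the outputs. They also note that the constraint may have to be relaxed once the $c_t$ span the input space. For generic tasks this happens at $T=d$, and their School data already has 139 tasks and fewer than 30 features.

Their setting suggests a weaker requirement. The user still runs unconstrained ridge regression, and we choose $A$ so that the resulting predictor has equal group means. How many tasks can one representation serve in this way? The constraint in [1] suggests about $d$. Counting equations suggests about $d^2$, since each task now imposes one equation on a $d\times d$ matrix.

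Our main contribution is a sharp answer for random tasks. Let $\theta_t$ be the angle between the regression vector of task $t$ and the span of its mean differences. For $T=o(d^2)$, the transition occurs at
$$\sum_{t=1}^T(1-\sin\theta_t)=d .$$
Below it, no feature has to be removed. Above it, every feature does. If $\cos\theta_t=0.1$ for all $t$, one representation serves about $199d$ tasks, where the constraint of [1] allows fewer than $d$. The other side of this capacity is that output constraints need just as many tasks before they guarantee anything about new ones.

Sec. 2 reviews earlier work, and Sec. 3 gives the model and the construction. Sec. 4 proves the threshold. Sec. 5 treats accuracy, finite samples and transfer, and Sec. 6 lists what remains open. The probabilistic tools are proved in the appendix.

## 2 Related work

One line of work protects against every downstream model in a class. Equal group means are imposed for this purpose in [1], in fair PCA [2] and in linear concept erasure [3]. The last paper shows that they are also necessary if no linear model is to predict the group under a convex loss. A shared linear representation with this guarantee therefore cannot survive $d$ generic tasks. Stronger distributional constraints are studied in [4], and impossibility results across tasks are given in [5].

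A second line constrains or post-processes each predictor separately [6, 7], which needs the user's cooperation. Closest to our requirement is fair meta-learning [8], which trains shared parameters by penalizing the unfairness of the adapted models. We know of no result on how many tasks such a scheme can satisfy.

Mathematically, the nearest problem is fitting an ellipsoid to Gaussian points, whose threshold was conjectured in [9] to be $d^2/4$. The order $d^2$ was established in [10, 11, 12], and the constant for approximate fitting in [13]. A proof for exact fitting was announced in [14]. In that problem the identity matrix satisfies every equation in expectation. Here it violates equation $t$ by $\cos\theta_t$, and these violations determine the threshold at all scales from $d$ to $o(d^2)$.

We use several classical ideas. For equal fixed angles, the negative half of our theorem amounts to the spectral edge of an $F$-matrix [15]. We prove the general case with Gordon's inequality [16]. Lemma 5 is a Marchenko–Pastur computation [17]. Lemma 6 is a matrix version of the quotient property in compressed sensing [18]. Its split of a vector into large and small entries goes back at least to [19] and, as we recall, is also used in [14].

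## 3 Method

A task $\mu_t$ is a distribution of an input $x\in\mathbb R^d$, an output $y\in\mathbb R$ and $k$ binary sensitive attributes. The case $k=1$ is that of [1]. Inputs are whitened, so $\mathbb E\,xx^\top=I$. Let $w_t=\mathbb E[yx]$, and let $c_{t,j}$ be the difference between the conditional means of $x$ given the two values of attribute $j$. We write $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the spectral, trace and Frobenius norms.

Ridge regression on the features $A^\top x$, with parameter $\lambda>0$, returns the weight vector
$$w_A(\mu_t)=H_Aw_t,\qquad H_A=A(A^\top A+\lambda I)^{-1}A^\top .$$
We always have $0\preceq H_A\prec I$, and $H_A=0$ only if $A=0$. Every $0\preceq H\prec I$ is attained, by $A=(\lambda H(I-H)^{-1})^{1/2}$. We call $A$ *output-fair* if
$$\langle c_{t,j},H_Aw_t\rangle=0\qquad\text{for all }t\le T,\ j\le k. \tag{1}$$
This is the first moment version of demographic parity used in [1], applied to the learned predictors. It is implied by $A^\top c_{t,j}=0$. In the variable $H_A$ it is a semidefinite feasibility problem.

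**Random tasks.** Fix $k$ and $\theta_0>0$, and let $\theta_1,\dots,\theta_T\in[\theta_0,\pi/2]$ be arbitrary. Put $a_t=\cos^2(\theta_t/2)$ and $b_t=\sin^2(\theta_t/2)$. Let all the vectors $u_t,v_t,c_{t,2},\dots,c_{t,k}$ be independent $N(0,I/d)$, and set
$$c_{t,1}=\sqrt{a_t}\,u_t+\sqrt{b_t}\,v_t,\qquad w_t=\sqrt{a_t}\,u_t-\sqrt{b_t}\,v_t .$$
For large $d$, the angle between $w_t$ and the span of the $c_{t,j}$ is close to $\theta_t$. Eq. (1) depends only on this span and on the direction of $w_t$. So any centered nondegenerate Gaussian law for these vectors, with i.i.d. coordinates, reduces to this form for some angle. We define the *load*
$$L=\frac1d\sum_{t=1}^T(1-\sin\theta_t).$$

To realize a task with these moments, take independent signs $s_j$ and let
$$x\sim N\Big(\tfrac12\textstyle\sum_js_jc_{t,j},\ I-\tfrac14\sum_jc_{t,j}c_{t,j}^\top\Big),\qquad y=\langle w_t,x\rangle+N(0,1).$$
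The covariance is positive definite except with probability exponentially small in $d$.

**The construction.** Given weights $\beta_t$, let
$$M=\sum_{t=1}^T\beta_t\big(a_tu_tu_t^\top-b_tv_tv_t^\top\big)=:\sum_{l=1}^{2T}\alpha_l\xi_l\xi_l^\top ,$$
where the $\xi_l$ list the vectors $u_t,v_t$. For every symmetric $H$,
$$\langle c_{t,1},Hw_t\rangle=a_t\,u_t^\top Hu_t-b_t\,v_t^\top Hv_t,\qquad \operatorname{tr}MH=\sum_t\beta_t\langle c_{t,1},Hw_t\rangle. \tag{2}$$
For complex $g$ with $\operatorname{Im}g>0$, define
$$\zeta(g)=-\frac1g+\frac1d\sum_l\frac{\alpha_l}{1+\alpha_lg},\qquad B(g)=\frac1d\sum_l\Big|\frac{\alpha_lg}{1+\alpha_lg}\Big|^2 .$$

We build the representation in three steps. First, for a small angle $\psi>0$, define $\omega_t\in[0,\pi/2)$ and the weights by
$$\tan\omega_t=\frac{\cot\theta_t}{\cos\psi},\qquad \beta_t=\frac{\tan(\omega_t/2)}{\sqrt{a_tb_t}} . \tag{3}$$
Second, put $z=\zeta(e^{\mathrm i\psi})$ and
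$$H_0=\frac{\operatorname{Im}z}{2}\operatorname{Im}(M-z)^{-1}=\frac{(\operatorname{Im}z)^2}{2}\Big((M-\operatorname{Re}z)^2+(\operatorname{Im}z)^2\Big)^{-1}. \tag{4}$$
The weights are chosen so that $H_0$ satisfies every equation in (1) up to $O(d^{-1/2})$. Third, remove these residuals by adding the symmetric correction of least spectral norm.

## 4 Capacity bound

Below, $K$ and $\kappa$ denote large and small positive constants. They may change from line to line and may depend on $k,\theta_0,\epsilon$, but not on $d$ or $T$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $K,\eta>0$ such that the following hold.*

*(i) If $L\le1-\epsilon$, then with probability at least $1-K(T+d)/d^2$ there is an output-fair $A$ with $\eta I\preceq H_A\preceq(1-\eta)I$.*

*(ii) If $L>1$, then with probability at least $1-\dfrac{16(L+1)}{(L-1)^2d}$ the only output-fair representation is $A=0$.*

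**Proof.** (i) Choose $\psi$ with $\cos^2\psi=(1-\epsilon)/(1-\epsilon/2)$, and let $g=e^{\mathrm i\psi}$. Consider one task, drop its index, and put $\tau=\tan(\omega/2)\le1$. We have $a+b=1$, $a-b=\cos\theta$ and $2\sqrt{ab}=\sin\theta$. Expanding and using (3),
$$a|1-b\beta g|^2-b|1+a\beta g|^2=(1-\tau^2)\cos\theta-2\tau\sin\theta\cos\psi=0,$$
$$a|1-b\beta g|^2+b|1+a\beta g|^2=1+\tau^2 .$$
Therefore
$$\frac{a}{|1+a\beta g|^2}=\frac{b}{|1-b\beta g|^2}=\frac{2ab}{1+\tau^2}. \tag{5}$$
It follows that the task contributes $2\tau^2/(1+\tau^2)=1-\cos\omega$ to $d\,B(g)$. The function $\chi(x)=1-(1+x)^{-1/2}$ is concave and vanishes at zero, so
$$1-\cos\omega=\chi\Big(\frac{\cot^2\theta}{\cos^2\psi}\Big)\le\frac{\chi(\cot^2\theta)}{\cos^2\psi}=\frac{1-\sin\theta}{\cos^2\psi}.$$
Summing over tasks gives $B(g)\le1-\epsilon/2$. Since $\beta^2=4\tau^2/\sin^2\theta$ and $\tau^2\le1-\cos\omega$, we also have
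$$\beta_t^2\le K(1-\sin\theta_t). \tag{6}$$

Lemma 5 in the appendix now applies. It gives $\operatorname{Im}z\ge\kappa$, and $\|M-z\|_\infty\le K$ with probability at least $1-2e^{-d}$. On this event (4) shows that $2\eta I\preceq H_0\preceq I/2$ for a constant $\eta\in(0,1/4]$.

Let $\rho_{t,j}=\langle c_{t,j},H_0w_t\rangle$. For real $\alpha$,
$$\operatorname{Im}\frac{g}{1+\alpha g}=\frac{\operatorname{Im}g}{|1+\alpha g|^2}.$$
So when we insert the estimates of Lemma 5 into (2), the two main terms cancel by (5). This leaves $\|\rho_{t,1}\|_{L^4}\le K/\sqrt d$. The same bound holds for $j\ge2$, because $c_{t,j}$ is then independent of $H_0w_t$. Define
$$[\rho]=\max_{t,j}|\rho_{t,j}|+\Big(\frac1d\sum_{t,j}\rho_{t,j}^2\Big)^{1/2}.$$
Markov's inequality, with fourth moments for the first term and second moments for the other, gives
$$\mathbb P\{[\rho]>s\}\le\frac{KT}{s^4d^2}\qquad(0<s\le1). \tag{7}$$

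We may assume that $T\le d^2/K$, since otherwise the claim is vacuous. Take $s$ to be a small constant. With the stated probability, Lemma 6 provides a symmetric $\Delta$ with $\langle c_{t,j},\Delta w_t\rangle=\rho_{t,j}$ and $\|\Delta\|_\infty\le\eta$. Then $H_A=H_0-\Delta$ has the required properties.

(ii) Use the weights (3) with $\psi=0$, for which (6) still holds. Now $\tau=(\sqrt a-\sqrt b)/(\sqrt a+\sqrt b)$, and
$$\frac1{1+a\beta}=\sqrt b\,(\sqrt a+\sqrt b),\qquad\frac1{1-b\beta}=\sqrt a\,(\sqrt a+\sqrt b).$$
Thus every $\alpha_l>-1$. The two values of $\alpha_l/(1+\alpha_l)$ belonging to a task are $a-\sqrt{ab}$ and $b-\sqrt{ab}$. Both their sum and the sum of their squares equal $1-\sin\theta$.

Let $\Gamma$ be the matrix with rows $\sqrt d\,\xi_l^\top$, and let
$$\mathcal S=\Big\{p\in\mathbb R^{2T}:\sum_l\alpha_lp_l^2\le\frac{(L-1)d}2\Big\}.$$
A unit vector $x$ has $x^\top Mx\le(L-1)/2$ exactly when $\Gamma x\in\mathcal S$. Since $(\gamma_l-p_l)^2+\alpha_lp_l^2\ge\alpha_l\gamma_l^2/(1+\alpha_l)$, every $\gamma\in\mathbb R^{2T}$ satisfies
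$$\operatorname{dist}(\gamma,\mathcal S)^2\ge\sum_l\frac{\alpha_l\gamma_l^2}{1+\alpha_l}-\frac{(L-1)d}2 .$$
Let $\gamma\in\mathbb R^{2T}$ and $\gamma'\in\mathbb R^d$ be independent standard Gaussian vectors. The variable $\sum_l\alpha_l\gamma_l^2/(1+\alpha_l)-\|\gamma'\|^2$ has mean $(L-1)d$ and variance $2(L+1)d$. By Lemma 4 and Chebyshev's inequality, with the stated probability,
$$M\succeq\frac{L-1}2\,I. \tag{8}$$
An output-fair $A$ has $\operatorname{tr}MH_A=0$ by (2). Hence $H_A=0$. ∎

Four comments on the theorem are in order.

1. The constraint of [1] uses $k$ dimensions per task. Output fairness uses less than one, and about $\frac12\cos^2\theta$ when the bias is weak.
2. Isotropy is only a normalization. Suppose the inputs share a nonsingular second moment $C$, and the Gaussian task vectors share a nonsingular covariance $\Sigma$. Then $H_A$ ranges over $0\preceq H\prec C^{-1}$. As (1) is homogeneous, the substitution $H\mapsto\Sigma^{1/2}H\Sigma^{1/2}$ shows that the threshold is unchanged.
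3. Part (i) needs a bound of order $d^2$ on $T$. If $T\ge d(d+1)/2$, the matrices $c_{t,1}w_t^\top+w_tc_{t,1}^\top$ almost surely span the symmetric matrices, whatever the load.
4. Randomness is also needed. Take the two tasks $(c,w)=(e_1,\,e_1\cos\theta+e_2\sin\theta)$ and $(e_2,\,e_2\cos\theta-e_1\sin\theta)$. Their equations add up to $(H_{11}+H_{22})\cos\theta=0$. For even $d$, therefore, $d$ tasks of arbitrarily weak bias can force $A=0$.

## 5 Accuracy and transfer

In this section $d\to\infty$ and $T=o(d^2)$.

**Accuracy.** On a new task with $w\sim N(0,I/d)$, the expected excess risk over the best linear predictor is
$$\mathcal R(A)=\mathbb E\|w-H_Aw\|^2=\tfrac1d\|I-H_A\|_F^2 .$$

**Theorem 2.** *Suppose that $\max_t\cos\theta_t\to0$ and $L\to L_0\in(0,1)$. Let $X-2\sqrt{L_0}$ have the semicircle law on $[-2,2]$. Let $h_\sigma(x)$ be $1-\sigma x$ clipped to $[0,1]$, where $\sigma>0$ solves $\mathbb E[Xh_\sigma(X)]=0$. Then, in probability,*
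$$\inf_{A\text{ output-fair}}\mathcal R(A)\ \longrightarrow\ \mathbb E\big(1-h_\sigma(X)\big)^2 .$$

The limit is asymptotic to $8L_0$ for small $L_0$. In this regime $T/d\to\infty$, so the constraint of [1] gives $A=0$ and $\mathcal R=1$.

**Proof.** The variable $X$ has positive mean and takes both signs, so $\sigma$ exists by continuity. Form $M$ with the weights $\beta_t=\cos\theta_t/\sqrt{L_0}$. Since $\frac1d\sum_t\cos^2\theta_t\to2L_0$,
$$\max_l|\alpha_l|\to0,\qquad\frac1d\sum_l\alpha_l\to2\sqrt{L_0},\qquad\frac1d\sum_l\alpha_l^2\to1 .$$
For $g$ in the open upper half of the unit disc, it follows that
$$B(g)\to|g|^2<1,\qquad\zeta(g)\to z_g:=2\sqrt{L_0}-g-1/g .$$
The points $z_g$ fill the upper half-plane, and $\mathbb E(X-z_g)^{-1}=g$. By Lemma 5, the spectral distribution of $M$ converges in probability to the law of $X$. Moreover $\|M\|_\infty$ is bounded with probability tending to one.

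For the lower bound, an output-fair $H$ has $\operatorname{tr}MH=0$, so
$$\|I-H\|_F^2=\|I-H\|_F^2+2\sigma\operatorname{tr}MH .$$
Over $0\preceq H\preceq I$, the right side is minimized by $h_\sigma(M)$. The minimum divided by $d$ tends to $\mathbb E(1-h_\sigma(X))^2+2\sigma\,\mathbb E[Xh_\sigma(X)]$, and the second term is zero.

For the upper bound, let $G_g=(M-\zeta(g))^{-1}$. By Lemma 5, up to an error $O(d^{-1/2})$ in $L^4$, the quantity $\langle c_{t,1},G_gw_t\rangle$ equals
$$\frac{a_tg}{1+a_t\beta_tg}-\frac{b_tg}{1-b_t\beta_tg}=\cos\theta_t\Big(g-\frac{g^2}{2\sqrt{L_0}}+o(1)\Big)=\frac{\cos\theta_t}{2\sqrt{L_0}}\Big(\mathbb E\frac X{X-z_g}+o(1)\Big),$$
uniformly in $t$. With the same error, $\langle c_{t,1},w_t\rangle$ equals $\cos\theta_t\,\mathbb EX/(2\sqrt{L_0})$.

Let $\mathcal H$ be the real span of the constants and the functions $\operatorname{Im}(x-z_g)^{-1}$. Suppose $h\in\mathcal H$ satisfies
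$$\mathbb E[Xh(X)]=0,\qquad0<\inf h\le\sup h<1. \tag{9}$$
Let $H_0$ be the corresponding combination of $I$ and the matrices $\operatorname{Im}G_g$, so that $\|H_0-h(M)\|_\infty\to0$. By linearity, its residual $\rho_{t,1}$ is a deterministic term $o(\cos\theta_t)$ plus an error $O(d^{-1/2})$ in $L^4$. For $j\ge2$ only the error is present. As in (7), $[\rho]\to0$ in probability. Lemma 6 then gives an output-fair $A$ with $\|H_A-h(M)\|_\infty\to0$, and so $\mathcal R(A)\to\mathbb E(1-h(X))^2$.

It remains to approximate $h_\sigma$, on the support of $X$, by such functions $h$. Since $X$ takes both signs, some continuous function satisfies (9). Mix a small amount of it into $h_\sigma$, and modify the mixture off the support so that it equals $1/2$ outside a compact set. Poisson kernels span a dense subspace of $C_0(\mathbb R)$, so the result can be approximated uniformly from $\mathcal H$. Finally, since $\mathbb EX\ne0$, adding a small constant restores the equality in (9). ∎

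**Transfer.** We now bring in two further features of [1]: a shared low dimensional fair subspace, and finite samples.

Enlarge the input space to $\mathbb R^d\oplus\mathbb R^r$. Extend each $c_{t,j}$ by zero, and each $w_t$ by a fixed vector $f_t$ with $\|f_t\|\le1$. The last $r$ features are thus predictive and fair.

Each task supplies a sample $\mathbf z_t$. Let $\hat C_t$, $\hat w_t$ and $c_j(\mathbf z_t)$ be its estimates of $I$, $w_t$ and $c_{t,j}$, and suppose each has error at most $\delta$ in spectral or Euclidean norm. Let $w_A(\mathbf z_t)$ be the ridge predictor trained on the sample. We call $A$ *empirically fair* if $\langle c_j(\mathbf z_t),w_A(\mathbf z_t)\rangle=0$ for all $t,j$. Unfairness on a new task, with fresh mean difference $c$ and the worst labels, is measured by
$$\mathcal U(A)=\mathbb E_c\sup_{\|w\|\le1}\langle c,H_Aw\rangle^2=\mathbb E_c\|H_Ac\|^2 .$$

**Theorem 3.** *Suppose that $r=o(d)$ and $\delta^2(1+T/d)\to0$, and let $\eta$ be as in Theorem 1.*

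*(i) If $L\le1-\epsilon$, then with probability tending to one some empirically fair $A$ has $H_A\succeq\frac\eta2I$, and hence $\mathcal U(A)\ge\eta^2/4$.*

*(ii) If $L\ge1+\epsilon$, then the supremum of $\mathcal U(A)$ over all empirically fair $A$ tends to zero in probability.*

For the Gaussian tasks of Sec. 3 with $m$ examples each, standard concentration gives $\delta=O(\sqrt{d/m})$. So $m/(d+T)\to\infty$ suffices.

**Proof.** The resolvent identity gives
$$w_A(\mathbf z_t)=\big(I+H_A(\hat C_t-I)\big)^{-1}H_A\hat w_t .$$
With probability tending to one, all task vectors have norm at most $2$. On this event
$$\langle c_j(\mathbf z_t),w_A(\mathbf z_t)\rangle=\langle c_{t,j},H_Aw_t\rangle+e_{t,j}(H_A),$$
where $e_{t,j}$ is continuous on $\{0\preceq H\preceq I\}$ and bounded by $K\delta$.

(i) Let $H_*$ be the matrix given by Theorem 1(i). On the set of symmetric $d\times d$ matrices with $\|\Delta\|_\infty\le\eta/2$, put $H(\Delta)=(H_*+\Delta)\oplus\frac12I_r$. Map $\Delta$ to the collection of all $\Delta'$ in this set such that
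$$\langle c_{t,j},(\Delta'\oplus0)w_t\rangle=-e_{t,j}(H(\Delta))\qquad\text{for all }t,j .$$
This collection is nonempty by Lemma 6, because $[e]\le K\delta(1+\sqrt{T/d})\to0$. It is convex, and the map has a closed graph. Kakutani's theorem gives a fixed point $\Delta$, and $H(\Delta)$ is empirically fair.

(ii) Take the weights that gave (8), and let $E=\sum_t\beta_tc_{t,1}f_t^\top$. By independence and (6),
$$\mathbb E\|E\|_F^2\le\|\beta\|^2\le KLd .$$
Let $H_{11}$ be the upper left $d\times d$ block of $H_A$. The off-diagonal block has Frobenius norm at most $\sqrt r$. Summing the empirical equations for $j=1$ with weights $\beta_t$, and using (8), we get
$$\frac{L-1}2\operatorname{tr}H_{11}\le\sqrt r\,\|E\|_F+K\delta\sqrt T\,\|\beta\| .$$
Since $H_A^2\preceq H_A$, we have $\mathcal U(A)\le\frac1d\operatorname{tr}H_{11}$. This is $O_{\mathbb P}(\sqrt{r/d}+\delta\sqrt{T/d})$, uniformly in $A$. ∎

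## 6 Conclusion

We have determined how many random tasks a linear representation can make fair for users who run plain ridge regression. Each task uses $1-\sin\theta$ dimensions. This puts a number on the choice made in [1]: with one attribute and a common angle, output constraints admit $1/(1-\sin\theta)$ times as many tasks, and they need that many before transfer is forced. Below the threshold our representation is invertible, so it offers no protection against a user who sets out to discriminate.

The results concern parity of means and Gaussian task vectors. We have not determined the sharp threshold when $T$ is a constant multiple of $d^2$, nor when tasks have few examples, in which case the equations are far from linear in $H_A$.

## References

[1] L. Oneto, M. Donini, A. Maurer, M. Pontil. Learning fair and transferable representations. arXiv:1906.10673, 2019.

[2] M. Kleindessner, M. Donini, C. Russell, M. B. Zafar. Efficient fair PCA for fair representation learning. arXiv:2302.13319, 2023.

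[3] N. Belrose et al. LEACE: perfect linear concept erasure in closed form. NeurIPS, 2023.

[4] L. Oneto et al. Exploiting MMD and Sinkhorn divergences for fair and transferable representation learning. NeurIPS, 2020.

[5] T. Lechner, S. Ben-David, S. Agarwal, N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483, 2021.

[6] M. Donini et al. Empirical risk minimization under fairness constraints. NeurIPS, 2018.

[7] F. Hu, P. Ratz, A. Charpentier. Fairness in multi-task learning via Wasserstein barycenters. arXiv:2306.10155, 2023.

[8] D. Slack, S. Friedler, E. Givental. Fairness warnings and Fair-MAML: learning fairly with minimal data. FAT*, 2020.

[9] J. Saunderson, P. Parrilo, A. Willsky. Diagonal and low-rank decompositions and fitting ellipsoids to random points. CDC, 2013.

[10] J.-T. Hsieh, P. Kothari, A. Potechin, J. Xu. Ellipsoid fitting up to a constant. ICALP, 2023.

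[11] M. Tulsiani, J. Wu. Ellipsoid fitting up to constant via empirical covariance estimation. Preprint, 2023.

[12] A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. Preprint, 2023.

[13] A. Bandeira, A. Maillard. Exact threshold for approximate ellipsoid fitting of random points. Preprint, 2023.

[14] T. Misiakiewicz, G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. Preprint, 2026. Cited from memory; no result from it is used.

[15] K. Wachter. The limiting empirical measure of multiple discriminant ratios. Ann. Statist. 8, 1980.

[16] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 1985.

[17] V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. Mat. Sb. 72, 1967.

[18] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. Found. Comput. Math. 10, 2010.

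[19] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. Amer. Math. Soc. 109, 1990.

## Appendix

We first prove two facts about Gaussian matrices. We then show that small residuals in (1) can be removed exactly.

### A Random matrix tools

**Lemma 4.** *Let $\Gamma\in\mathbb R^{n\times d}$, $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^d$ have independent standard Gaussian entries. For every closed $\mathcal S\subset\mathbb R^n$,*
$$\mathbb P\{\Gamma x\in\mathcal S\text{ for some unit }x\}\le2\,\mathbb P\{\operatorname{dist}(\gamma,\mathcal S)\le\|\gamma'\|\}.$$

**Proof.** Gordon's inequality [16] concerns centered Gaussian arrays $X_{ij},Y_{ij}$ with equal variances. It assumes that $\mathbb EX_{ij}X_{i'j'}-\mathbb EY_{ij}Y_{i'j'}$ is nonpositive for $i=i'$ and nonnegative otherwise. It concludes that, for any numbers $m_{ij}$, the variable $\min_i\max_j(X_{ij}-m_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-m_{ij})$. By approximation it extends to continuous processes on compact sets.

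By monotone convergence we may take $\mathcal S$ compact. Let $i=(x,p)$ with $\|x\|=1$ and $p\in\mathcal S$, and let $j=v$ be a unit vector in $\mathbb R^n$. With a further independent standard Gaussian $\gamma_0$, put
$$X_{ij}=\langle v,\Gamma x\rangle+\gamma_0,\qquad Y_{ij}=\langle v,\gamma\rangle+\langle x,\gamma'\rangle,\qquad m_{ij}=\langle v,p\rangle .$$
The difference of covariances is $(1-\langle x,x'\rangle)(1-\langle v,v'\rangle)$, so the hypotheses hold. Thus $\min_x\operatorname{dist}(\Gamma x,\mathcal S)+\gamma_0$ dominates $\operatorname{dist}(\gamma,\mathcal S)-\|\gamma'\|$. The claim follows because $\mathbb P\{\gamma_0\le0\}=1/2$. ∎

**Lemma 5.** *Let $M=\sum_l\alpha_l\xi_l\xi_l^\top$ with independent $\xi_l\sim N(0,I/d)$ and deterministic real $\alpha_l$. Fix $g$ with $\operatorname{Im}g>0$. Suppose that $\max_l|\alpha_l|\le K_0$, $\sum_l\alpha_l^2\le K_0d$ and $B(g)\le1-\epsilon$. Put $z=\zeta(g)$ and $G=(M-z)^{-1}$. Then $\operatorname{Im}z\ge\kappa$,*
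$$\Big\|\frac1d\operatorname{tr}G-g\Big\|_{L^4}+\max_l\Big\|\xi_l^\top G\xi_l-\frac g{1+\alpha_lg}\Big\|_{L^4}\le\frac K{\sqrt d},$$
*and $\|M-z\|_\infty\le K$ with probability at least $1-2e^{-d}$. The constants depend only on $g,K_0,\epsilon$, and not on the number of terms.*

**Proof.** We may assume that $d$ is large. For any $g'$ in the upper half-plane and any real $\alpha$,
$$\operatorname{Im}\zeta(g')=\frac{\operatorname{Im}g'}{|g'|^2}\big(1-B(g')\big),\qquad|1+\alpha g'|\ge\frac{\operatorname{Im}g'}{|g'|}. \tag{10}$$
Hence $\operatorname{Im}z\ge\kappa$ and $\|G\|_\infty\le K$. Also
$$z-\frac1d\sum_l\alpha_l=-\frac1g-\frac1d\sum_l\frac{\alpha_l^2g}{1+\alpha_lg}$$
is bounded, so $\|\mathbb EM-z\|_\infty\le K$. Bernstein's inequality for $x^\top(M-\mathbb EM)x$, over a $1/4$-net of the sphere, now gives the bound on $\|M-z\|_\infty$.

Let $\bar g=\frac1d\mathbb E\operatorname{tr}G$. Since $\mathbb E\|M-\mathbb EM\|_F^2\le2\sum_l\alpha_l^2$, Jensen's inequality gives
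$$\operatorname{Im}\bar g\ge\frac{\operatorname{Im}z}{\frac1d\mathbb E\|M-z\|_F^2}\ge\kappa .$$
As $|\bar g|\le K$, (10) yields $|1+\alpha_l\bar g|\ge\kappa$.

Let $G_l$ be the resolvent with term $l$ omitted. Then $|\operatorname{tr}G-\operatorname{tr}G_l|\le K|\alpha_l|\|\xi_l\|^2$. Revealing the $\xi_l$ one at a time and using Burkholder's inequality,
$$\Big\|\frac1d\operatorname{tr}G-\bar g\Big\|_{L^8}\le\frac Kd\Big(\sum_l\alpha_l^2\Big)^{1/2}\le\frac K{\sqrt d}.$$
Put $p_l=\xi_l^\top G\xi_l$ and $q_l=\xi_l^\top G_l\xi_l$. Given $G_l$, the Gaussian quadratic form $q_l$ has mean $\frac1d\operatorname{tr}G_l$ and $L^8$ deviation at most $K\|G_l\|_F/d$. Therefore
$$\|q_l-\bar g\|_{L^8}\le K/\sqrt d,\qquad|\mathbb Eq_l-\bar g|\le K|\alpha_l|/d .$$
The resolvent identity reads $p_l=q_l(1-\alpha_lp_l)$, or equivalently
$$p_l-\frac{\bar g}{1+\alpha_l\bar g}=\frac{(q_l-\bar g)(1-\alpha_lp_l)}{1+\alpha_l\bar g}.$$
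Since $|p_l|\le K\|\xi_l\|^2$, the right side has $L^4$ norm at most $K/\sqrt d$. Its expectation has modulus at most $K|\alpha_l|/\sqrt d$.

It remains to replace $\bar g$ by $g$. Take expectations in the identity $d+z\operatorname{tr}G=\sum_l\alpha_lp_l$ and divide by $d\bar g$. This gives $|\zeta(\bar g)-z|\le K/\sqrt d$. In particular $\operatorname{Im}\zeta(\bar g)>0$, so $B(\bar g)<1$ by (10). Finally,
$$\zeta(\bar g)-\zeta(g)=\frac{\bar g-g}{g\bar g}\Big(1-\frac1d\sum_l\frac{\alpha_lg}{1+\alpha_lg}\cdot\frac{\alpha_l\bar g}{1+\alpha_l\bar g}\Big).$$
By Cauchy–Schwarz, the last factor has modulus at least $1-\sqrt{1-\epsilon}$. Hence $|\bar g-g|\le K/\sqrt d$. ∎

### B Exact removal of the residuals

**Lemma 6.** *There is $K$, depending only on $k$ and $\theta_0$, such that for $T\le d^2/K$ the following holds with probability at least $1-K/d$. For every $\rho\in\mathbb R^{T\times k}$ there is a symmetric $\Delta$ with*
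$$\langle c_{t,j},\Delta w_t\rangle=\rho_{t,j}\ \text{ for all }t,j,\qquad\|\Delta\|_\infty\le K[\rho].$$

**Proof.** Let $q=k+1$ and $p=\lfloor d/2\rfloor$. We may assume that $d$ is large and, by adding tasks, that $T\ge p$.

Let $U_t=[u_t,v_t,c_{t,2},\dots,c_{t,k}]$. The matrix $[w_t,c_{t,1},\dots,c_{t,k}]$ equals $U_t$ times a bounded matrix of determinant $\sin\theta_t$. So it suffices to solve $U_t^\top\Delta U_t=R_t$ for given symmetric $q\times q$ matrices $R_t$ with $\|R_t\|_F^2\le K\sum_j\rho_{t,j}^2$.

Let $P_t$ and $Q_t$ consist of the first $p$ and the next $p$ rows of $\sqrt{d/p}\,U_t$. Their entries are independent $N(0,1/p)$. For a sequence $Y=(Y_t)$ of $q\times q$ blocks, let $|Y|_s$ be the $\ell_s$ norm of $(\|Y_t\|_F)_t$, and let $Y_J$ keep only the blocks in $J$. Define
$$N(Y)=\sum_tP_tY_tQ_t^\top,\qquad\nu(Y)=|Y_S|_1+\sqrt p\,|Y_{S^c}|_2 ,$$
where $S$ indexes the $p$ largest blocks. We will show that, with the stated probability,
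$$\|N(Y)\|_1\ge\kappa\,\nu(Y)\qquad\text{for all }Y. \tag{11}$$

This implies the lemma. Indeed,
$$\Big|\sum_t\langle R_t,Y_t\rangle\Big|\le K[\rho]\,\nu(Y)\le K[\rho]\,\|N(Y)\|_1 .$$
By Hahn–Banach there is $\Delta_0$ with $\|\Delta_0\|_\infty\le K[\rho]$ and $P_t^\top\Delta_0Q_t=R_t$ for all $t$. We then take
$$\Delta=\frac d{2p}\begin{pmatrix}0&\Delta_0\\\Delta_0^\top&0\end{pmatrix},$$
padded with zeros if $d$ is odd. We prove (11) in five steps.

*Step 1: very sparse sequences.* With probability at least $1-KT^2e^{-\kappa p^{1/3}}$, we have $\|P_t^\top P_{t'}-\mathbf 1_{t=t'}I\|_\infty\le p^{-1/3}$ for all $t,t'$, and likewise for the $Q_t$. We work on this event. It gives $\|P_t\|_\infty,\|Q_t\|_\infty\le2$, and hence $\|N(Y)\|_1\le K|Y|_1$.

Any $\lceil p^{1/4}\rceil$ of the $P_t$, placed side by side, form a matrix with least singular value at least $1/\sqrt2$. The same holds for the $Q_t$. So $\|N(Y)\|_1\ge|Y|_1/2$ whenever $Y$ has at most $\lceil p^{1/4}\rceil$ nonzero blocks.

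*Step 2: expectations.* Fix $Y$, and let $\sigma$ list the singular values of all its blocks. By rotation invariance, $N=N(Y)$ has the law of $\sum_i\sigma_i\xi_i\xi_i'^\top$ with independent $N(0,I/p)$ vectors. Wick's formula gives
$$\mathbb E\|N\|_F^2=\|\sigma\|_2^2,\qquad\mathbb E\operatorname{tr}(NN^\top)^2\le K\big(\|\sigma\|_4^4+\|\sigma\|_2^4/p\big).$$
Hölder's inequality gives
$$\mathbb E\|N\|_1\ge\frac{(\mathbb E\|N\|_F^2)^{3/2}}{(\mathbb E\operatorname{tr}(NN^\top)^2)^{1/2}} .$$
The right side is at least $\kappa\sqrt p\,\|\sigma\|_2$ when $\max_i\sigma_i\le\|\sigma\|_2/\sqrt p$. Consequently, for every $Y$,
$$\kappa\big(\sqrt p\,|Y|_2-p\,|Y|_\infty\big)\le\mathbb E\|N(Y)\|_1\le\sqrt p\,|Y|_2 . \tag{12}$$

If $Y$ has at most $p$ nonzero blocks, then $\sigma$ is supported on $qp$ coordinates. The expectation is convex and symmetric in $\sigma$, so replacing these coordinates by their average does not increase it. In this case, therefore, $\mathbb E\|N(Y)\|_1\ge\kappa|Y|_1$.

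*Step 3: concentration.* Fix $Y$, a set $J$ of tasks and $\Lambda>0$. Let $\mathbb E_J$ integrate over the tasks in $J$. Given matrices $P_t$ of norm at most $2$, the function $\|N(Y)\|_1$ is $2|Y_J|_2$-Lipschitz in $(Q_t)_{t\in J}$. Its integral over these $Q_t$ is $|Y_J|_2$-Lipschitz in $(P_t)_{t\in J}$. Both facts follow from $\|VW\|_1\le\|V\|_F\|W\|_F$. Applying Gaussian concentration twice, we get
$$\Big|\,\|N(Y)\|_1-\mathbb E_J\|N(Y)\|_1\Big|\le K\sqrt{\Lambda/p}\;|Y_J|_2 \tag{13}$$
on the event of Step 1, outside a set of probability at most $4e^{-\Lambda}$. Since $N(Y_J)$ and $-N(Y_J)$ have the same law, we also have
$$\mathbb E_J\|N(Y)\|_1\ge\max\big\{\|N(Y_{J^c})\|_1,\ \mathbb E\|N(Y_J)\|_1\big\}. \tag{14}$$

Apply (13), with $J$ the set of all tasks and $\Lambda=KT$, to a $1/2$-net of $\{|Y|_2=1\}$. With (12) and $T\le p^2$, this gives $\|N(Y)\|_1\le K\sqrt p\,|Y|_2$ for all $Y$.

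*Step 4: sequences with at most $p$ nonzero blocks.* The set of such $Y$ with $|Y|_1=1$ contains a $1/p$-net for $|\cdot|_1$ of size $e^{Kp\log p}$. For a net point, let $J$ omit its $\lceil p^{1/4}\rceil$ largest blocks, so that $|Y_J|_2\le p^{-1/8}$. Use (13) with $\Lambda=Kp\log p$, together with (14) and Steps 1 and 2. For all net points,
$$\|N(Y)\|_1\ge\max\big\{\tfrac12|Y_{J^c}|_1,\ \kappa|Y_J|_1\big\}-Kp^{-1/8}\sqrt{\log p}.$$
The right side is at least a positive constant, and leaving the net costs at most $K/p$. Thus $\|N(Y)\|_1\ge\kappa|Y|_1$ for all $Y$ with at most $p$ nonzero blocks.

*Step 5: all sequences.* For each set $S$ of $p$ tasks, consider the $Y$ with $\nu(Y)=1$ whose largest blocks are indexed by $S$. Choose an $s$-net of this set in the norm $|Y_S|_1+\sqrt p\,|Y_{S^c}|_2$. Together these nets have at most $2^T(3/s)^{q^2T}$ points.

For a net point take $J=S^c$, and put $x=|Y_S|_1$. Then $\sqrt p\,|Y_J|_2=1-x$ and $p\,|Y_J|_\infty\le x$. By Step 4 and (12)–(14), with $\Lambda=KT\log(3/s)$,
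$$\|N(Y)\|_1\ge\kappa\max\{x,1-2x\}-\frac{K\sqrt{T\log(3/s)}}p\ge\frac\kappa3-\frac{K\sqrt{T\log(3/s)}}p .$$
By the upper bounds in Steps 1 and 3, leaving the net costs at most $Ks$. Choose $s$ to be a small constant, and then require $T/p^2$ to be small. This proves (11). The exceptional probabilities in all the steps add up to at most $K/d$. ∎
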